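# How Many Related Populations Replace a Sparsity Assumption? Honest Empirical Bayes Intervals in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one regression coefficient in a target population, given $K$ related populations drawn from the same unknown prior. Each has $n$ observations on $p$ covariates, with $p$ polynomially larger than $n$. We require finite-sample empirical Bayes coverage for every prior, assuming only known bounds on eigenvalues, coefficient norms and fourth moments. We measure length when the populations happen to be Gaussian and sparse. For $\log K=O(\log^2 n)$ and sparsity levels of at least $\log^3 n$, we determine the minimax expected length up to logarithmic factors. The target may be unobserved, or may have enough observations for the debiased Lasso. Suppose it has $n$ observations. If the outcome and design regressions both have sparsity at most $\sqrt n/\log p$, root-$n$ length is attainable if and only if $K\gtrsim p/n$. If the outcome sparsity is polynomially growing and polynomially below $\sqrt n$, but the product of the two sparsities is polynomially above $n$, the debiased Lasso is still root-$n$ consistent. Yet certifying this takes $\exp\{\Theta(\log^2 n)\}$ populations, and we find the exact constant in the exponent.

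## 1 Introduction

In high-dimensional regression with one population, a confidence interval for a coefficient is usually obtained by debiasing the Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Its coverage rests on sparsity, and the data cannot stand in for this assumption. An interval that is valid for moderately sparse models must be long even at very sparse ones (Cai and Guo, 2017).

Law, Bühlmann and Ritov (2023) consider a target population $P_0$ together with related populations $P_1,\dots,P_K$. They use the related populations to shorten the debiased Lasso interval, which they call transfer learning. They also predict the coefficient when $P_0$ is unobserved, which they call distributional robustness. In both cases the estimator is assumed to be asymptotically linear in every population. We ask whether the related populations can supply the validity itself, and how many of them this takes.

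A population is a law of $(y,x,z)\in\mathbb R\times\mathbb R\times\mathbb R^p$. Write its least-squares projections as
$$y=\theta x+z^\top\beta+\varepsilon,\qquad x=z^\top\gamma+v,$$
so that $\mathbb E[zv]=0$, $\mathbb E[z\varepsilon]=0$ and $\mathbb E[v\varepsilon]=0$. Put $\Sigma=\mathbb E zz^\top$, $\sigma^2=\mathbb E\varepsilon^2$ and $\tau^2=\mathbb Ev^2$. For known constants $\kappa>1$ and $M\ge2$, let $\mathcal M$ be the set of populations with
$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \tau\ge M^{-1},\qquad \max\{|\theta|,\|\beta\|,\|\gamma\|\}\le M,$$
$$\|u^\top(\varepsilon,v,z)\|_{L^4}\le M\|u\|\quad\text{for all }u\in\mathbb R^{p+2}.$$
Neither sparsity nor a linear conditional mean is assumed. Let $\mathcal G\subset\mathcal M$ consist of the centered nondegenerate Gaussian populations.

The populations $P_0,\dots,P_K$ are drawn independently from an unknown prior $\pi$ on $\mathcal M$. We have $n$ independent observations from each of $P_1,\dots,P_K$, and $n_0\in\{0,\dots,n\}$ from $P_0$. Law et al. keep the nuisance parameters fixed, whereas here they are drawn together with $\theta$. Coverage is meant in the sense of Morris (1983).

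**Definition 1.** Fix $\alpha\in(0,1)$. A region $\mathcal I$ is *honest over $\mathcal M$* if $\mathbb P_\pi(\theta_0\in\mathcal I)\ge1-\alpha$ for every prior $\pi$ on $\mathcal M$. Honesty over $\mathcal G$ is defined in the same way.

**Definition 2.** Let $\sigma_\pi$ be the standard deviation of $\theta$ under $\pi$. For integers $1\le s_\beta,s_\gamma\le p$ and $\varsigma\in[0,1]$, let $\Pi(s_\beta,s_\gamma,\varsigma)$ be the set of priors on $\mathcal G$ with $\sigma_\pi\le\varsigma$ under which $\|\beta\|_0\le s_\beta$ and $\|\gamma\|_0\le s_\gamma$ almost surely. The *minimax honest length* is
$$\mathcal L=\inf_{\mathcal I\text{ honest over }\mathcal M}\ \sup_{\pi\in\Pi(s_\beta,s_\gamma,\varsigma)}\mathbb E_\pi|\mathcal I|.$$

### 1.1 Existing Works and Our Contributions

Define
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad e(s)=\min\Big\{1,\frac{s+\sqrt{p/K}}{n}\Big\},\qquad J_*=\frac{\log K}{2\log(p/n)}.$$
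Our main result, Theorem 4, is that $\mathcal L$ equals
$$\min\{\varsigma,n_0^{-1/2}\}+n^{-1/2}K^{-1/4}+\rho^{J_*}\sqrt{e(s_\beta)\,e(s_\gamma)}\tag{1}$$
up to logarithmic factors. It requires $p$ polynomially larger than $n$, $K\ge24/\alpha$ with $\log K=O(\log^2n)$, sparsities of at least $\log^3n$, and either $n_0=0$ or $s_\beta\log p\le\sqrt{n_0}$. One interval attains (1) without knowing $s_\beta$, $s_\gamma$ or $\varsigma$.

The first term is the order of the Gaussian empirical Bayes interval of Law et al. The other two are the price of honesty. Take $n_0=n$ and $\varsigma=1$, and let the sparsities grow polynomially, with $s_\beta$ polynomially below $\sqrt n$. Then length $n^{-1/2+o(1)}$ becomes attainable at the following thresholds.

| Sparsity of $\gamma$ | Number of populations |
|---|---|
| $s_\gamma\le\sqrt n$ | $K=n^{o(1)}\,p/n$ |
| $\sqrt n\le s_\gamma\le n/s_\beta$ | $K=n^{o(1)}\,ps_\gamma^2/n^2$ |
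| $s_\gamma$ polynomially above $n/s_\beta$ | $\log K\sim\log(p/n)\,\log\{s_\beta(s_\gamma\wedge n)/n\}/\log(1/\rho)$ |

The debiased Lasso is root-$n$ consistent in all three rows. The product condition $s_\beta s_\gamma\lesssim n$ of double machine learning (Chernozhukov et al., 2018) is thus unnecessary for estimation. It turns out to be the boundary for certifying the estimate with polynomially many populations.

Earlier empirical Bayes intervals start from estimators that are assumed to be approximately unbiased and Gaussian. See Armstrong et al. (2022), Kim and Sen (2026), Xie (2026) and Chen et al. (2026). Ling et al. (2026) use many tasks to get around single-task limits on adaptation, given a direct estimate of each task's bias. No such estimate is given here.

For a single population, limits on honest inference are proved by Nickl and van de Geer (2013), Cai and Guo (2017) and Bradic et al. (2022). Liu et al. (2023) test the product condition, but their tests can only falsify it. Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) quantify the cost of an unknown $\Sigma$. To our knowledge, the dependence of honest length on the number of populations has not been determined before.

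Several of our tools have precedents.

- Estimating the loss of a pilot on held-out data follows Nickl and van de Geer (2013).
- Our quadratic statistics are variants of those of Dicker (2014). Kong et al. (2020) pool similar moments across tasks.
- Polynomial approximation of $\Sigma^{-1}$ follows Kong and Valiant (2018). Spectral moment matching appears there and in Verzelen and Gassiat (2018).
- Carpentier and Verzelen (2019) use moment matching to hide a lack of sparsity.

The main technical step is Proposition 3. It gives a second-order Hellinger bound with explicit dependence on the number of matched moments. This is what survives $K$ replications and yields the exact exponent $J_*$.

### 1.2 Organization

Section 2 isolates the bias that has to be controlled. Section 3 constructs honest intervals, and Section 4 gives the lower bound. Section 5 combines the two. All proofs and supporting lemmata are in Section 6.

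### 1.3 Notation

We write $|\mathcal I|$ for Lebesgue measure, and $\|\cdot\|$ for the Euclidean or operator norm. Total variation distance is $\mathrm{TV}$, and $\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $\mathrm{TV}(P^{\otimes K},Q^{\otimes K})\le\sqrt K\,\mathrm H(P,Q)$. The Chebyshev polynomial $T_J$ satisfies
$$T_J\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\rho^J+\rho^{-J}}2.\tag{2}$$
Positive constants $c,C$ depend only on $\kappa,M,\alpha$ and the constant $\nu$ of Assumption 1. Throughout, $p\ge n\ge4$ and $0^{-1/2}=\infty$.

## 2 The Bias of a Debiased Estimator

Fix a population in $\mathcal M$, and guesses $\vartheta,\hat\beta,\hat\gamma$ of $\theta,\beta,\gamma$, each of norm at most $M$. Put
$$\xi=\theta-\vartheta,\qquad a=\gamma-\hat\gamma,\qquad b=\beta-\hat\beta+\xi\gamma.$$
The residuals of a fresh observation are
$$\hat v=x-z^\top\hat\gamma=v+z^\top a,\qquad \hat\varepsilon=y-\vartheta x-z^\top\hat\beta=\varepsilon+\xi v+z^\top b.$$
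By orthogonality,
$$\mathbb E[\hat v\hat\varepsilon]=\tau^2\xi+a^\top\Sigma b,\qquad \mathbb E[z\hat v]=\Sigma a,\qquad \mathbb E[z\hat\varepsilon]=\Sigma b.\tag{3}$$
The definition of $\mathcal M$ gives
$$\|a\|\le2M,\qquad\|b\|\le3M^2,\qquad\max\{\|\hat v\|_{L^4},\|\hat\varepsilon\|_{L^4}\}\le4M^3.\tag{4}$$

Debiasing estimates $\xi$ from the first identity in (3), and assumes that $a^\top\Sigma b$ is negligible. This term is at most $\kappa\|\Sigma a\|\|\Sigma b\|$, and the other two identities make both squared norms estimable. One population determines them only to within $\sqrt p/n$, while $K$ populations determine their averages to within $\sqrt{p/K}/n$. Such averages suffice for empirical Bayes coverage, because the target is exchangeable with the other populations. This explains the form of $e(s)$.

## 3 Honest Empirical Bayes

In each related population, reserve the first $n_1\le n/2$ observations for pilot estimators $\tilde\theta_k,\hat\beta_k,\hat\gamma_k$ of norm at most $M$. The algorithm is arbitrary, but is the same in every population. We require $\tilde\theta_k$ to use only the first $n_0\wedge n_1$ observations, so that $\tilde\theta_0$ is also available. If $n_0=0$, set $\tilde\theta_k=0$. The pilot risks are
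$$r_\theta^2=\mathbb E_\pi(\tilde\theta_1-\theta_1)^2,\qquad r_\beta^4=\mathbb E_\pi\|\hat\beta_1-\beta_1\|^4,\qquad r_\gamma^4=\mathbb E_\pi\|\hat\gamma_1-\gamma_1\|^4.$$

Let $\mathcal W$ be the probability simplex in $\mathbb R^3$. For $w\in\mathcal W$, the center
$$\vartheta_k(w)=w_1\tilde\theta_k+(w_2-w_3)M$$
shrinks $\tilde\theta_k$ toward a point of $[-M,M]$. Define $\xi_k(w)$, $a_k$, $b_k(w)$ and the residuals as in Section 2. Let $\mathcal F$ be the $\sigma$-field generated by the populations and the pilot samples. From the remaining data of each related population, form two disjoint folds of size $N=\lfloor n/4\rfloor$.

**Proposition 1.** *Let $U_k,U_k'$, $1\le k\le K$, be $2K$ independent random affine maps from $\mathcal W$ to $\mathbb R^q$. Suppose $U_k(w)$ and $U_k'(w)$ have common mean $\mu_k(w)$ and covariance at most $VI$. For $\delta\in(0,1)$ put*
$$f(w)=\frac1K\sum_{k=1}^K\|\mu_k(w)\|^2,\qquad \hat f(w)=2\Big(\frac1K\sum_{k=1}^K\langle U_k(w),U_k'(w)\rangle\Big)_++\frac{24V}\delta\sqrt{\frac qK}.$$
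*With probability at least $1-\delta$, we have $f\le\hat f$ on all of $\mathcal W$. Moreover, $\mathbb E\hat f(w)\le3f(w)+48V\delta^{-1}\sqrt{q/K}$.*

We call $\hat f$ a *certificate*. Let $\hat A$ be the certificate formed from the two fold averages of $z\hat v$, and $\hat B(w)$ the one formed from those of $z\hat\varepsilon(w)$. By (4), Proposition 1 applies given $\mathcal F$, with $q=p$ and $V=16M^8/N$. These certificates bound the averages of $\|\Sigma_ka_k\|^2$ and $\|\Sigma_kb_k(w)\|^2$. We truncate both at $9M^4$, which preserves the bounds.

### 3.1 General Populations

When $K$ is very large, we can afford to reduce the bias further at a heavy cost in variance. Fix an integer $J\ge0$. Let $\zeta_1,\dots,\zeta_J$ be the zeros of $T_J$, transported affinely from $[-1,1]$ to $[1/\kappa,1]$. Take $J+1$ disjoint blocks of size $m=\lfloor N/(J+1)\rfloor$ from a fold. Starting at $\hat\gamma^{(0)}=\hat\gamma_k$, compute
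$$\hat\gamma^{(j)}=\hat\gamma^{(j-1)}+\frac1{\zeta_jm}\sum_{i\in\text{block }j}z_i\big(x_i-z_i^\top\hat\gamma^{(j-1)}\big),\qquad 1\le j\le J,$$
and then
$$U_k(w)=\frac1m\sum_{i\in\text{block }J+1}\big(x_i-z_i^\top\hat\gamma^{(J)}\big)\hat\varepsilon_i(w).\tag{5}$$
Compute $U_k'(w)$ in the same way from the other fold. Let $\hat F(w)$ be the resulting certificate, with
$$q=1,\qquad V=V_J=85M^{10}\Gamma^J/m,\qquad\Gamma=2\kappa^2M^4p/m.$$
Set $\delta=\alpha/4$ and
$$\hat h(w)=\frac{6M^2}\delta\Big\{\hat F(w)^{1/2}+2\kappa\rho^J\big(\hat A\hat B(w)\big)^{1/2}\Big\}.$$
Let $\hat w$ be a measurable minimizer of this continuous function, and define
$$\mathcal I_J=\big[\vartheta_0(\hat w)\pm\hat h(\hat w)\big].$$

**Theorem 1.** *Suppose $n\ge4(J+1)$ and $K\ge24/\alpha$. For any pilots, $\mathcal I_J$ is honest over $\mathcal M$. For every prior $\pi$ on $\mathcal M$,*
$$\mathbb E_\pi|\mathcal I_J|\le C\Big\{\min(\sigma_\pi,r_\theta)+n^{-1/2}K^{-1/4}\Big(\frac{C(J+1)p}n\Big)^{J/2}+\rho^J\sqrt{e(nr_\beta^2)\,e(nr_\gamma^2)}\Big\}.$$

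The theorem makes no reference to sparsity. Any structure that the pilots exploit successfully will shorten the interval.

### 3.2 Gaussian Populations

The constants in Theorem 1 are conservative. For Gaussian populations with $n_0=n$, the certificates can instead be attached to the usual interval.

Fix $w=(1,0,0)$ and $\delta\in(0,\alpha/4)$, and take $n_1=\lceil\delta n\rceil$. On the other $n-n_1$ target observations, regress $\hat\varepsilon$ on $\hat v$ without an intercept. Let $[\hat\psi\pm\hat t]$ be the $t$-interval for the slope at level $1-\alpha+4\delta$. Define
$$\mathcal I_{\mathcal G}=\Big[\tilde\theta_0+\hat\psi\pm\Big\{\hat t+\frac{6\kappa M^2}\delta\Big((|\hat\psi|+\hat t)\hat A+(\hat A\hat B)^{1/2}\Big)\Big\}\Big].$$

**Theorem 2.** *If $K\ge6/\delta$, then $\mathcal I_{\mathcal G}$ is honest over $\mathcal G$ for any pilots. Suppose in addition that the pilots are the Lasso estimators of Lemma 3(a), that $\delta=\delta_n\to0$, and that*
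$$n\,e(s_\beta\log p)\,e(s_\gamma\log p)=o(\delta^4).\tag{6}$$
*Then, along any sequence of priors in $\Pi(s_\beta,s_\gamma,1)$,*
$$\sqrt n\,|\mathcal I_{\mathcal G}|=2\Phi^{-1}(1-\alpha/2)\,\sigma_0/\tau_0+o_p(1).$$

This is the length of the efficient debiased Lasso interval. If $s_\beta,s_\gamma=o(\sqrt n/\log p)$ and $Kn/p\to\infty$, then (6) holds for $\delta$ decreasing slowly enough. Once the total sample size is much larger than $p$, sparsity can therefore be removed from the coverage guarantee at no first-order cost.

## 4 Lower Bounds

**Assumption 1.** For a fixed $\nu\in(0,1)$, we have $n^{1+\nu}\le p\le n^{1/\nu}$ and $24/\alpha\le K\le\exp(\nu^{-1}\log^2n)$. Also, $n$ exceeds a constant depending on $(\kappa,M,\alpha,\nu)$.

Put $\ell=\lceil3\log(Kp)\rceil$. For a sparsity level $s$, let $\underline s=(s\wedge n)/\ell^3$ if $s\ge\ell$, and $\underline s=0$ otherwise.

**Theorem 3.** *Suppose Assumption 1 holds, and let $1\le J\le\log^2n$ be an integer. There is a prior $\pi_0\in\Pi(s_\beta,s_\gamma,0)$ at which every region that is honest over $\mathcal G$ satisfies*
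$$\mathbb E_{\pi_0}|\mathcal I|\ge c\min\Big\{n^{-1/2}K^{-1/4}\Big(\frac p{8Jn}\Big)^{J/2},\ \frac{\rho^J}J\sqrt{e(\underline s_\beta)\,e(\underline s_\gamma)}\Big\}.$$
*There is also a prior in this class at which every such region has expected measure at least $cn^{-1/2}K^{-1/4}$.*

Under these priors $\theta\equiv0$, so an oracle who knew the prior would report a single point. The whole length is due to honesty.

The proof has two main ingredients. The first shows that a sparse random vector can imitate one with a dense Gaussian component.

**Proposition 2.** *Let $2\le\ell\le s\le n$ be integers, and put $\omega=s/(96n\ell^3)$. There are random vectors $\gamma^+,\gamma^-\in\mathbb R^p$ with the following properties.*

1. *Each is $s$-sparse with norm at most $1/2$, with probability at least $1-2p2^{-\ell}$.*
2. *Let $Z$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma\preceq I$. Let $g\sim\mathcal N(0,\omega I_p/p)$ and $\mathbf v\sim\mathcal N(0,I_n)$. If all these variables are independent, the laws of $(Z,Z\gamma^++\mathbf v)$ and $(Z,Z(\gamma^-+g)+\mathbf v)$ are within $n2^{-\ell}$ in total variation.*

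The second shows that a correlation between the noises of $x$ and $y$ can be masked by correlations between their dense components. Let $\lambda_1,\dots,\lambda_J$ be distinct positive numbers, and let $d_j\ge\lfloor p/J\rfloor$ be integers. For symmetric $2\times2$ matrices $\Omega_0,\dots,\Omega_J$, define
$$L_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j},\qquad\Xi=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
$$\Omega_0(t)=\Omega_0+t\,\Xi,\qquad\Omega_j(t)=\Omega_j-tL_j\Xi\quad(j\ge1).\tag{7}$$
Let $G_j\in\mathbb R^{n\times2}$ and $\tilde G_j\in\mathbb R^{n\times(d_j-2)}$ be independent standard Gaussian matrices. Let $Q_t$ be the law of the pair
$$S=\sum_{j=1}^J\lambda_j\big(G_jG_j^\top+\tilde G_j\tilde G_j^\top\big),\qquad Y=\sum_{j=0}^JG_j\Omega_j(t)^{1/2}.$$

**Proposition 3.** *Let $J\ge0$ and $p\ge8J$. Suppose that $\Omega_0(t)\succeq I/4$ and all $\Omega_j(t)\succ0$ whenever $|t|\le\Delta$. Put $\iota=n(8Jn/p)^J$, with $\iota=n$ if $J=0$. Then, for $|t|\le\Delta$,*
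$$\mathrm{TV}(Q_t,Q_0)\le3|t|\sqrt\iota,\qquad \mathrm H\Big(\frac1{2\Delta}\int_{-\Delta}^\Delta Q_u\,du,\ Q_0\Big)\le10\Delta^2\iota.$$

The second bound has the order of the square of the first. It is used for the $K$ related populations, and the first is used for the target.

## 5 The Number of Related Populations

**Theorem 4.** *Suppose Assumption 1 holds and $s_\beta,s_\gamma\ge\log^3n$. Suppose either $n_0=0$ or $s_\beta\log p\le\sqrt{n_0}$. With $\mathcal R$ denoting the expression (1),*
$$(\log n)^{-C}\mathcal R\le\mathcal L\le(\log n)^C\mathcal R.$$
*The upper bound is attained by an interval $\mathcal I_J$ that does not depend on $(s_\beta,s_\gamma,\varsigma)$. The lower bound holds even if honesty is required only over $\mathcal G$.*

When both regressions are very sparse, no logarithms are lost.

**Corollary 1.** *Suppose Assumption 1 holds, $n_0=n$, $\varsigma=1$ and $s_\beta,s_\gamma\le\sqrt n/\log p$. Then*
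$$\mathcal L\asymp\frac1{\sqrt n}+\min\Big\{1,\frac1n\sqrt{\frac pK}\Big\}.$$
*In particular, $\mathcal L=O(n^{-1/2})$ if and only if $K\gtrsim p/n$.*

**Corollary 2.** *Suppose Assumption 1 holds, $n_0=n$ and $\varsigma=1$. Suppose*
$$p=n^{\mathsf p+o(1)},\qquad s_\beta=n^{\mathsf b+o(1)},\qquad s_\gamma\wedge n=n^{\mathsf g+o(1)},$$
*where $0<\mathsf b<1/2$ and $0<\mathsf g\le1$.*

1. *If $\mathsf b+\mathsf g\le1$, then $\mathcal L=n^{-1/2+o(1)}$ if and only if*
$$\liminf\frac{\log K}{\log n}\ge\mathsf p-1+(2\mathsf g-1)_+.$$
2. *If $\mathsf b+\mathsf g>1$, then $\mathcal L=n^{-1/2+o(1)}$ if and only if*
$$\liminf\frac{\log K}{\log^2n}\ge\frac{(\mathsf p-1)(\mathsf b+\mathsf g-1)}{\log(1/\rho)}.$$

**Remark 1.** The coverage proofs use only exchangeability of $P_0,\dots,P_K$. They therefore apply to any $K+1$ fixed populations in the relevant class, when the target is chosen among them uniformly at random.

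**Remark 2.** We do not determine the logarithmic factors in Theorem 4, or the minimax length when $p$ is proportional to $n$. Theorem 1 retains the gain from shrinkage up to a constant factor. The exact constant in Theorem 2 is that of the classical interval, not that of the oracle Bayes region.

## 6 Proofs

**Proof of Proposition 1.** Stack the $K$ vectors, and write $U(w)=\mu(w)+\eta(w)$ and $U'(w)=\mu(w)+\eta'(w)$ in $\mathbb R^{Kq}$. A superscript $i$ denotes evaluation at the $i$th vertex of $\mathcal W$. Let $\mathsf P$ be the orthogonal projection onto the span of $\mu^1,\mu^2,\mu^3$. Put
$$KD=\frac12\sum_{i=1}^3\|\mathsf P(\eta^i+\eta'^i)\|^2+\Big(\sum_{i,j=1}^3\langle\eta^i,\eta'^j\rangle^2\Big)^{1/2}.$$
We have
$$\langle U,U'\rangle-\|\mu\|^2=\langle\mu,\mathsf P(\eta+\eta')\rangle+\langle\eta,\eta'\rangle.$$
Convexity therefore gives, for every $w$,
$$\big|K^{-1}\langle U(w),U'(w)\rangle-f(w)\big|\le f(w)/2+D.$$
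By independence, $\mathbb E\|\mathsf P(\eta^i+\eta'^i)\|^2\le6V$ and $\mathbb E\langle\eta^i,\eta'^j\rangle^2\le KqV^2$. Hence
$$\mathbb ED\le9V/K+3V\sqrt{q/K}\le12V\sqrt{q/K}.$$
The first claim follows from Markov's inequality, and the second by taking expectations. ∎

**Lemma 1.** *Let $X_0,\dots,X_K$ be exchangeable vectors in $\mathbb R^3$, and let $K\ge6/\delta$. With probability at least $1-\delta$,*
$$|w^\top X_0|\le\frac6{\delta K}\sum_{k=1}^K|w^\top X_k|\qquad\text{for all }w\in\mathbb R^3.$$

**Proof.** We use the standard bound on $\ell_1$ leverage scores (cf. Dasgupta et al., 2009). The vectors $(w^\top X_k)_{k=0}^K$ form a subspace $E\subset\mathbb R^{K+1}$ of dimension at most three. Put $\chi_k=\sup\{|u_k|:u\in E,\ \|u\|_1\le1\}$.

By Auerbach's lemma, $E$ has a basis $(u^i)$ with $\|u^i\|_1=1$ in which every $u\in E$ has coefficients bounded by $\|u\|_1$. Thus $\chi_k\le\sum_i|u_k^i|$, and so $\sum_k\chi_k\le3$. Exchangeability gives $\mathbb E\chi_0\le3/K$. With probability at least $1-\delta$, we then have $\chi_0\le3/(\delta K)\le1/2$. On this event, $|u_0|\le2\chi_0\sum_{k\ge1}|u_k|$ for all $u\in E$. ∎

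**Lemma 2.** *Given $\mathcal F$, the statistic (5) has variance at most $V_J$, and its mean $\mu_k(w)$ satisfies*
$$|\mu_k(w)-\tau_k^2\xi_k(w)|\le2\rho^J\|a_k\|\,\|\Sigma_kb_k(w)\|.$$

**Proof.** Condition on $\mathcal F$ and drop $k$ and $w$. Put $a^{(j)}=\gamma-\hat\gamma^{(j)}$. Then
$$a^{(j)}=(I-\Sigma/\zeta_j)a^{(j-1)}+\eta_j,$$
where, given the earlier blocks, $\eta_j$ is centered with covariance at most $\kappa^2M^4m^{-1}(1+\|a^{(j-1)}\|^2)I$.

By (2), the polynomial $\prod_j(1-\lambda/\zeta_j)$ is bounded by $2\rho^J$ in absolute value on $[1/\kappa,1]$. Hence $\|\mathbb Ea^{(J)}\|\le2\rho^J\|a\|$. Given the first $J$ blocks, (3) shows that (5) has mean $\tau^2\xi+b^\top\Sigma a^{(J)}$. This proves the claim about the mean.

For the variance, note that $\|I-\Sigma/\zeta_j\|^2\le\kappa^2\le\Gamma/2$ and $\kappa^2M^4\le\Gamma/2$. Induction on $j$ gives
$$1+\mathbb E\|a^{(j)}\|^2\le5M^2\Gamma^j,\qquad\|\operatorname{Cov}(a^{(j)})\|\le5M^2\Gamma^j/m.$$
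By (4), the variance of (5) given the first $J$ blocks is at most $16M^8(1+\|a^{(J)}\|^2)/m$. The variance of its conditional mean is at most $9M^4\|\operatorname{Cov}(a^{(J)})\|$. The total is at most $(80M^{10}+45M^6)\Gamma^J/m\le V_J$. ∎

**Proof of Theorem 1.** Lemma 2 gives
$$|\xi_k(w)|\le M^2\big\{|\mu_k(w)|+2\kappa\rho^J\|\Sigma_ka_k\|\|\Sigma_kb_k(w)\|\big\}.$$
All three certificates hold with probability at least $1-3\delta$. On that event, the Cauchy–Schwarz inequality gives
$$\frac1K\sum_{k=1}^K|\xi_k(w)|\le\frac\delta6\,\hat h(w)\qquad\text{for all }w\in\mathcal W.$$
Apply Lemma 1 to $X_k=(\theta_k-\tilde\theta_k,\ \theta_k-M,\ \theta_k+M)$, for which $w^\top X_k=\xi_k(w)$. With probability at least $1-4\delta=1-\alpha$, we obtain $|\xi_0(w)|\le\hat h(w)$ for all $w$, including $\hat w$. This proves honesty.

For the length, put $r=\min(\sigma_\pi,r_\theta)$. There is a deterministic $w$ with $\mathbb E\xi_1(w)^2=r^2$, since both $\tilde\theta_k$ and the constant $\mathbb E_\pi\theta$ are available as centers. For this $w$, Proposition 1 and the truncation give
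$$\mathbb E\hat A\le Ce(nr_\gamma^2),\qquad\mathbb E\hat B(w)\le C\{e(nr_\beta^2)+r^2\}.$$
Lemma 2 and (4) give $|\mu_1(w)|\le C|\xi_1(w)|+2\rho^J\|a_1\|\|\hat\beta_1-\beta_1\|$. Therefore
$$\mathbb E\hat F(w)\le C\{r^2+\rho^{2J}r_\beta^2r_\gamma^2+V_J/\sqrt K\}.$$
Here $r_\beta^2\le4M^2e(nr_\beta^2)$, and likewise for $\gamma$. Since $m\ge n/\{8(J+1)\}$, we also have $V_J\le Cn^{-1}\{C(J+1)p/n\}^J$. The result follows from $|\mathcal I_J|\le2\hat h(w)$ and the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *Take $m\le p$ observations from a population in $\mathcal G$ with $\|\beta\|_0\le s_\beta$ and $\|\gamma\|_0\le s_\gamma$.*

*(a) Run the Lasso of $y$ on $(x,z)$ and of $x$ on $z$, with penalty $C\sqrt{\log p/m}$. Project each of the three estimates onto the ball of radius $M$. Then*
$$r_\theta^2+r_\beta^2\le Cs_\beta\log p/m,\qquad r_\gamma^2\le Cs_\gamma\log p/m.$$

*(b) If $p$ is large and $s_\beta\log p\le2\sqrt m$, a debiased Lasso truncated to $[-M,M]$ has $r_\theta\le Cm^{-1/2}$. It does not depend on $s_\beta$ or $s_\gamma$.*

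**Proof.** We use the following standard result (Bickel et al., 2009; Raskutti et al., 2010; Wainwright, 2019, Theorems 7.13 and 7.16). Consider a centered Gaussian design in dimension $p$ or $p+1$, with covariance eigenvalues bounded away from zero and infinity. Let the noise be independent and Gaussian with bounded variance, and let the coefficient vector $\mathbf b$ be $s$-sparse with $s\log p\le cm$. With probability at least $1-Cp^{-2}$, the Lasso with the stated penalty satisfies
$$\|\hat{\mathbf b}-\mathbf b\|^2\le Cs\log p/m,\qquad\|\hat{\mathbf b}-\mathbf b\|_1\le Cs\sqrt{\log p/m}.\tag{8}$$
Both of our designs meet the eigenvalue condition. Part (a) follows, because the failure event contributes at most $Cp^{-2}\le Cm^{-2}$ to the fourth moments. When the condition $s\log p\le cm$ fails, the projection alone gives the bound.

For (b), we follow Javanmard and Montanari (2014). Let $X$ have rows $(x_i,z_i^\top)$, and let $\mathbf b=(\theta,\beta)$. Let $u\in\mathbb R^m$ minimize $\|u\|$ subject to
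$$\|X^\top u/m-\mathbf e_1\|_\infty\le C\sqrt{\log p/m},$$
with $u=0$ if this is infeasible. By Bernstein's inequality, with probability at least $1-Cp^{-2}$ the vector $(v_i/\tau^2)_i$ is feasible and has squared norm at most $Cm$.

The error of $\hat{\mathbf b}_1+u^\top(\mathbf y-X\hat{\mathbf b})/m$ is
$$u^\top\boldsymbol\varepsilon/m+(\mathbf e_1-X^\top u/m)^\top(\hat{\mathbf b}-\mathbf b).$$
On the event just described, the first term has second moment at most $C/m$, since $\boldsymbol\varepsilon$ is independent of $X$. If (8) also holds, the second term is at most $Cs_\beta\log p/m\le Cm^{-1/2}$. Truncation handles the failure events. ∎

**Proof of Theorem 2.** Given $\mathcal F$, the target residual pairs are independent centered Gaussian vectors. Thus $[\hat\psi\pm\hat t]$ covers
$$\psi=\frac{\tau_0^2\xi_0+a_0^\top\Sigma_0b_0}{\tau_0^2+a_0^\top\Sigma_0a_0}$$
with probability $1-\alpha+4\delta$. Rearranging this definition gives
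$$|\xi_0-\psi|\le\kappa M^2\big(|\psi|\,\|\Sigma_0a_0\|^2+\|\Sigma_0a_0\|\|\Sigma_0b_0\|\big).$$
Apply Lemma 1 to each of the scalar sequences $\|\Sigma_ka_k\|^2$ and $\|\Sigma_kb_k\|^2$, and use the two certificates. With probability at least $1-4\delta$,
$$\|\Sigma_0a_0\|^2\le6\hat A/\delta,\qquad\|\Sigma_0b_0\|^2\le6\hat B/\delta.$$
A union bound proves honesty.

For the length, write $e_\beta=e(s_\beta\log p)$ and $e_\gamma=e(s_\gamma\log p)$. Both are at least $1/n$, so (6) makes both $o(\delta^4)$. By Lemma 3(a), $\xi_0$, $\|a_0\|$ and $\|b_0\|$ tend to zero in probability. Hence
$$\sqrt n\,\hat t=\Phi^{-1}(1-\alpha/2)\,\sigma_0/\tau_0+o_p(1).$$
The same lemma and Proposition 1 give
$$\hat A=O_p(e_\gamma/\delta),\qquad\hat B=O_p(e_\beta/\delta),\qquad|\hat\psi|+\hat t=O_p\big(\sqrt{e_\beta/\delta}\big).$$
Since $\hat A\le3M^2\hat A^{1/2}$, the rest of the half-width is $O_p(\delta^{-2}\sqrt{e_\beta e_\gamma})$. By (6), this is $o_p(n^{-1/2})$. ∎

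**Proof of Proposition 2.** For $1\le j\le\ell$, put
$$\varpi_j=\prod_{i\le\ell,\ i\ne j}\frac{i^2}{i^2-j^2}.$$
Direct calculation and Lagrange interpolation give
$$|\varpi_j|=\frac{2(\ell!)^2}{(\ell-j)!(\ell+j)!}\le2,\qquad\sum_j\varpi_jj^{2r-2}=\mathbf 1\{r=1\}\quad(1\le r\le\ell).\tag{9}$$
Let $h^2=1/(4n\ell^3)$. Give $\gamma^\pm$ independent compound Poisson coordinates. The jumps $jh$ and $-jh$ each occur at rate $\omega(\varpi_j)_\pm/(2pj^2h^2)$, where $(\cdot)_\pm$ denotes the positive or negative part.

The total number of jumps in either vector is Poisson with mean at most $4\omega/h^2=s/6$. It reaches $s$ with probability at most $(s/6)^s/s!\le2^{-\ell}$. A given coordinate has at least $\ell$ jumps with probability at most $6^{-\ell}$. Outside these events the vector is $s$-sparse, and its squared norm is at most $(\ell h)^2\ell s\le1/4$. This proves the first claim.

For the second, condition on $Z$ and replace one coordinate at a time. Let $Z_i$ be the $i$th column, and let $f$ be the $\mathcal N(0,\|Z_i\|^{-2})$ density. After projecting onto $Z_i$, the cost of replacing coordinate $i$ is at most
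$$\big\|\exp(\mathcal A^+)f-\exp\big(\mathcal A^-+\tfrac\omega{2p}\partial^2\big)f\big\|_1,$$
where
$$\mathcal A^\pm f(u)=\frac\omega{2p}\sum_j(\varpi_j)_\pm\frac{f(u+jh)+f(u-jh)-2f(u)}{j^2h^2}.$$
The two semigroups are convolutions with probability measures, so they commute and contract $L^1$. By Duhamel's formula, the cost is at most $\|(\mathcal A^+-\mathcal A^--\frac\omega{2p}\partial^2)f\|_1$.

Expand $f(u\pm jh)$ through order $2\ell+1$. By (9), only the remainder survives. Since $\|f^{(k)}\|_1\le\|Z_i\|^k\sqrt{k!}$, the cost is at most
$$\frac\omega p\sum_j|\varpi_j|\frac{(jh)^{2\ell}}{(2\ell+2)!}\|f^{(2\ell+2)}\|_1\le\frac{2\omega\ell}p(\ell h)^{2\ell}\|Z_i\|^{2\ell+2}.$$
Finally, $\mathbb E\|Z_i\|^{2\ell+2}\le(3n)^{\ell+1}$. Summing over $i$ gives $6n\omega\ell\{3/(4\ell)\}^\ell\le n2^{-\ell}$. ∎

**Proof of Proposition 3.** *Step 1: the characteristic function.* Let $\Theta$ be a real symmetric $n\times n$ matrix, and let $U=(u_1,u_2)\in\mathbb R^{n\times2}$. Put
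$$\mathcal E=\exp\big\{\tfrac{\mathrm i}2\operatorname{tr}(\Theta S)+\mathrm i\operatorname{tr}(U^\top Y)\big\},\qquad\varphi_t=\mathbb E_t\mathcal E,$$
and let $R_0=I$ and $R_j=(I-\mathrm i\lambda_j\Theta)^{-1}$. For $g\sim\mathcal N(0,I_n)$ and $D_j=\mathbb E\exp(\mathrm i\lambda_jg^\top\Theta g/2)$, Gaussian integration gives
$$\mathbb E\exp\big(\tfrac{\mathrm i}2\lambda_jg^\top\Theta g+\mathrm iu^\top g\big)=D_j\exp\big(-\tfrac12u^\top R_ju\big),\qquad \mathbb E\big[gg^\top\exp\big(\tfrac{\mathrm i}2\lambda_jg^\top\Theta g\big)\big]=D_jR_j.\tag{10}$$
Hence
$$\varphi_t=\prod_{j\ge1}D_j^{d_j}\cdot\exp\Big\{-\frac12\sum_{j\ge0}\operatorname{tr}\big(\Omega_j(t)U^\top R_jU\big)\Big\}.$$
Comparing residues and limits at infinity proves the identity
$$1-\sum_{j=1}^J\frac{L_j}{1-\lambda_j\zeta}=\prod_{j=1}^J\Big(1-\frac1{1-\lambda_j\zeta}\Big).$$
Substituting $\mathrm i\Theta$ for $\zeta$ and using (7), we obtain
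$$\varphi_t=\varphi_0\exp\Big\{-t\,u_1^\top\prod_{j=1}^J(I-R_j)\,u_2\Big\}.\tag{11}$$

*Step 2: a representation of the derivatives.* For $J\ge1$, let $d=\lfloor(\lfloor p/J\rfloor-2)/2\rfloor$, so that $d\ge p/(4J)$. Choose two disjoint sets of $d$ columns of $\tilde G_j$. Let $W_j$ and $W_j'$ be the averages of their outer products. Define
$$\Psi=(I-W_1)\cdots(I-W_J),\qquad\Psi'=(I-W_1')\cdots(I-W_J'),$$
both equal to $I$ if $J=0$. The factors are independent and $\mathbb E(I-W_j)^2=(n+1)I/d$. Hence $\Psi$ and $\Psi'$ are independent, and
$$\mathbb E\|\Psi\|_F^2=\mathbb E\|\Psi'\|_F^2\le\iota.\tag{12}$$

Let $\phi_t$ be the density of $Y_0=G_0\Omega_0(t)^{1/2}$. Write $\mathcal D_\Psi=\sum_{i,i'}\Psi_{ii'}\partial_{i1}\partial_{i'2}$, where $\partial_{ir}$ differentiates in entry $(i,r)$. Set
$$X_1=\frac{\mathcal D_\Psi\phi_t}{\phi_t}(Y_0),\qquad X_2=\frac{\mathcal D_\Psi\mathcal D_{\Psi'}\phi_t}{\phi_t}(Y_0).$$
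In $\mathbb E_t[X_r\mathcal E]$, integration by parts in $Y_0$ replaces $\mathcal D_\Psi$ by $-u_1^\top\Psi u_2$, and likewise for $\Psi'$. By (10), integrating out the matrices $\tilde G_j$ then replaces each $W_j$ and $W_j'$ by $R_j$. Comparison with (11) gives
$$\mathbb E_t[X_r\mathcal E]=\partial_t^r\varphi_t,\qquad r=1,2.$$

With respect to the product of the law of $S$ and Lebesgue measure, $Q_t$ has the positive density
$$q_t(S,Y)=\mathbb E\Big[\phi_t\Big(Y-\sum_{j\ge1}G_j\Omega_j(t)^{1/2}\Big)\,\Big|\,S\Big],$$
where the argument $Y$ is held fixed. The square roots are smooth in $t$, and Gaussian moments justify differentiating twice under the integrals. By uniqueness of Fourier transforms,
$$\partial_t^rq_t=q_t\,\mathbb E_t[X_r\mid S,Y].$$

Let $\phi$ be a Gaussian density with covariance at least $I/4$, and let $A$ be a tensor of order $k$. Orthogonality of Hermite polynomials gives $\int\langle A,\nabla^k\phi\rangle^2/\phi\le k!\,4^k\|A\|_F^2$. Use this with $k=2$ and $k=4$, conditionally on $\Psi$ and $\Psi'$. With (12) and Jensen's inequality, it yields
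$$\int\frac{\dot q_t^{\,2}}{q_t}\le32\,\iota,\qquad\int\frac{\ddot q_t^{\,2}}{q_t}\le6144\,\iota^2.\tag{13}$$

*Step 3: integration along the path.* The first bound in (13) gives $\mathrm{TV}(Q_t,Q_0)\le|t|\sqrt{32\iota}/2\le3|t|\sqrt\iota$.

For the Hellinger bound, put $\bar q_u=(2\Delta)^{-1}\int_{-\Delta}^\Delta q_{ut}\,dt$ for $u\in[0,1]$. Integration by parts in $t$ gives
$$\partial_u\bar q_u=\frac u{2\Delta}\int_{-\Delta}^\Delta\frac{\Delta^2-t^2}2\,\ddot q_{ut}\,dt.$$
By the Cauchy–Schwarz inequality and (13),
$$\int\frac{(\partial_u\bar q_u)^2}{\bar q_u}\le\frac{u^2\Delta^4}4\cdot6144\,\iota^2.$$
Therefore
$$\|\sqrt{\bar q_1}-\sqrt{\bar q_0}\|_2\le\int_0^1\|\partial_u\sqrt{\bar q_u}\|_2\,du\le\frac{\sqrt{6144}}8\Delta^2\iota\le10\Delta^2\iota.\qquad∎$$

**Proof of Theorem 3.** We may assume $n_0=n$. Put $c_0=(1-\alpha)/32$. We construct three priors.

Let $\lambda_1,\dots,\lambda_J$ be the extreme points of $T_{J-1}$, transported to $[1/\kappa,1]$, with $\lambda_1=1$ if $J=1$. The $L_j$ are the Lagrange basis polynomials evaluated at zero. Their signs alternate, as do the values of $T_{J-1}$ at the nodes. Hence (2) gives
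$$\sum_j|L_j|=T_{J-1}\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\rho^{-J}.$$
Under all three priors, $\Sigma$ has Haar-distributed eigenvectors. Its eigenvalue $\lambda_j$ has multiplicity $d_j\ge\lfloor p/J\rfloor$, where $\sum_jd_j=p$. Write $\bar\lambda=\operatorname{tr}(\Sigma)/p$.

*Step 1: the sparse prior.* Take $\gamma^\pm$ from Proposition 2 with $s=s_\gamma\wedge n$, or set $\gamma^\pm=0$ if $s_\gamma<\ell$. Construct $\beta^\pm$ from $s_\beta$ in the same way. All these vectors are independent of one another and of $\Sigma$. Let $\pi_0'$ be the prior on Gaussian populations with
$$\theta=0,\qquad\gamma=\gamma^+,\qquad\beta=\beta^+,\qquad\sigma=\tau=1.$$
Let $\pi_0$ be $\pi_0'$ conditioned on the sparsity and norm bounds of Proposition 2. Then $\pi_0\in\Pi(s_\beta,s_\gamma,0)$. Since $2^{-\ell}\le(Kp)^{-2}$, the conditioning changes the law of the full data by $o(1)$ in total variation.

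*Step 2: a dense prior with $\theta=0$.* Put
$$\omega_\gamma=\frac{\underline s_\gamma}{96n}+c_0e(0),\qquad\omega_\beta=\frac{\underline s_\beta}{96n}+c_0e(0),\qquad\tau_*^2=1-\bar\lambda c_0e(0).$$
Then $ce(\underline s_\gamma)\le\omega_\gamma\le1/24$, and likewise for $\beta$. Also, $\tau_*^2\in[1/2,1]$. Take independent $g\sim\mathcal N(0,\omega_\gamma I/p)$ and $g'\sim\mathcal N(0,\omega_\beta I/p)$. Let $\pi_1'$ have
$$\theta=0,\qquad\gamma=\gamma^-+g,\qquad\beta=\beta^-+g',\qquad\sigma=\tau=\tau_*.$$

We pass from $\pi_0'$ to $\pi_1'$ in two moves, treating $x$ and $y$ separately given $\Sigma$ and the covariate matrix $Z$. The first move introduces the first summands of $\omega_\gamma$ and $\omega_\beta$. By Proposition 2, it costs at most $2(K+1)n2^{-\ell}=o(1)$.

The second move replaces $\mathcal N(0,I_n)$ noise by $\mathcal N(0,I_n+D)$ noise, where
$$D=c_0e(0)\,(ZZ^\top/p-\bar\lambda I)\succeq-I/2.$$
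The Kullback–Leibler divergence of the latter from the former is at most $\|D\|_F^2/2$. Moreover,
$$\mathbb E\|D\|_F^2\le c_0^2e(0)^2\,n(n+1)/p\le2c_0^2/K.$$
Sum over $x$, $y$ and the $K+1$ populations, and use Pinsker's inequality. The second move costs at most $2c_0$.

Let $E_j\in\mathbb R^{p\times2}$ be the projection of $(g,g')$ onto the $j$th eigenspace of $\Sigma$. Put $\Omega_j=\lambda_jE_j^\top E_j$ and $\Lambda=\operatorname{diag}(\omega_\gamma,\omega_\beta)^{-1/2}$. By Gaussian concentration, with probability at least $1-CJ\exp(-cp/J)$,
$$\frac{\lambda_jd_j}{2p}I\preceq\Lambda\Omega_j\Lambda\preceq\frac{3\lambda_jd_j}{2p}I\qquad\text{for all }j.\tag{14}$$
Let $\pi_1$ be $\pi_1'$ conditioned on (14) and on $\|\gamma^-\|,\|\beta^-\|\le1/2$. By Assumption 1, this again costs $o(1)$. The laws of the full data under $\pi_0$ and $\pi_1$ are therefore within $2c_0+o(1)$.

*Step 3: a prior with varying $\theta$.* Put $\Omega_0=\tau_*^2I$ and
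$$\Delta=\min\Big\{c_0K^{-1/4}\iota^{-1/2},\ \frac{\rho^J\sqrt{\omega_\beta\omega_\gamma}}{8\kappa J}\Big\}.$$
For $|t|\le\Delta$ we have $\Omega_0(t)\succeq I/4$ and
$$\|\Lambda(tL_j\Xi)\Lambda\|\le\frac1{8\kappa J}\le\frac{\lambda_jd_j}{4p}.$$
So $\Omega_j(t)$ satisfies (14) with $1/4$ and $7/4$ in place of $1/2$ and $3/2$.

To define $\pi_2$, draw $(\Sigma,\gamma^-,\beta^-,g,g')$ as under $\pi_1$. Independently, draw $t$ uniformly from $[-\Delta,\Delta]$. Put
$$(g_t,g_t')=\sum_jE_j\Omega_j^{-1/2}\Omega_j(t)^{1/2},$$
and let the population be
$$x=z^\top(\gamma^-+g_t)+v,\qquad y=z^\top(\beta^-+g_t')+v',$$
where $z\sim\mathcal N(0,\Sigma)$ and $(v,v')\sim\mathcal N(0,\Omega_0(t))$ are independent.

This population has $\theta=t/\tau_*^2\in[-1/2,1/2]$. We have $\|g_t\|^2\le7\omega_\gamma/4\le1/4$, and likewise for $g_t'$. Hence $\|\gamma\|\le1$, and $\beta=\beta^-+g_t'-\theta\gamma$ has norm at most $3/2$. Finally, $\tau=\tau_*$ and $0<\sigma\le1$. Thus $\pi_2$ is a prior on $\mathcal G$.

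*Step 4: comparison.* Consider one population's sample $(Z,\mathbf x,\mathbf y)$. Condition on $t$, $\gamma^-$, $\beta^-$ and $\Omega_1,\dots,\Omega_J$. Put
$$S=ZZ^\top,\qquad Y=(\mathbf x-Z\gamma^-,\ \mathbf y-Z\beta^-).$$
The two columns of $\lambda_j^{1/2}E_j\Omega_j^{-1/2}$ are orthonormal. Completing them to a basis of the $j$th eigenspace shows that $(S,Y)\sim Q_t$, with $G_j=ZE_j\Omega_j^{-1/2}$.

The conditional law of $(\Sigma,g_t,g_t')$ is rotation invariant. So the conditional law of $(Z,Y)$ is invariant under $Z\mapsto ZO$ for orthogonal $O$. Given $(S,Y)$, the matrix $Z$ is then $S^{1/2}$ times a uniformly distributed matrix with orthonormal rows. The sample is therefore obtained from $Q_t$ through a Markov kernel that does not depend on $t$. The value $t=0$ corresponds to $\pi_1$.

Apply Proposition 3, and remove the conditioning by convexity of $\mathrm{TV}$ and $\mathrm H^2$. The laws of the data from the $K$ related populations under $\pi_1$ and $\pi_2$ are within $10\sqrt K\Delta^2\iota\le10c_0^2$. Under $\pi_2$, the joint law of $\theta_0$ and the target sample is within $3\Delta\sqrt\iota\le3c_0$ of a product law. In this product, $\theta_0$ is uniform on $[-\Delta/\tau_*^2,\Delta/\tau_*^2]$ and the sample is generated under $\pi_1$.

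Now combine these bounds with Step 2. For large $n$,
$$5c_0+10c_0^2+o(1)\le(1-\alpha)/2.$$
So the law of $(\theta_0,\text{data})$ under $\pi_2$ is within $(1-\alpha)/2$ of the law in which the uniform $\theta_0$ is independent of data generated under $\pi_0$. Under that law, the coverage is at most $\mathbb E_{\pi_0}|\mathcal I|/(2\Delta)$. Honesty at $\pi_2$ forces
$$\mathbb E_{\pi_0}|\mathcal I|\ge(1-\alpha)\Delta,$$
which is the first claim.

For the second claim, take $\beta=\gamma=0$ and $\Sigma=I$, and let $(x,y)\sim\mathcal N(0,I+t\Xi)$. Then $\theta=t$. Compare $t\equiv0$ with $t$ uniform on $[-\Delta,\Delta]$, where $\Delta=c_0K^{-1/4}n^{-1/2}$. The same comparison applies, using Proposition 3 with $J=0$. ∎

**Lemma 4.** *Every region that is honest over $\mathcal G$ satisfies*
$$\sup_{\pi\in\Pi(s_\beta,s_\gamma,\varsigma)}\mathbb E_\pi|\mathcal I|\ge c\min\{\varsigma,n_0^{-1/2}\}.$$

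**Proof.** Assume $\varsigma>0$, and put $\Delta=c_0\min\{\varsigma,n_0^{-1/2}\}$ with $c_0=(1-\alpha)/32$. Take $\beta=\gamma=0$, $\Sigma=I$ and $\sigma=\tau=1$, with $\theta$ uniform on $[-\Delta,\Delta]$. For any two values of $\theta_0$, the laws of the target sample have divergence at most $2n_0\Delta^2$. They are therefore within $c_0$ in total variation. If $\theta'$ is an independent copy of $\theta_0$, then
$$1-\alpha-c_0\le\mathbb P(\theta'\in\mathcal I)\le\mathbb E|\mathcal I|/(2\Delta).\qquad∎$$

**Proof of Theorem 4.** Assumption 1 gives
$$J_*\le\frac{\log n}{2\nu^2},\qquad\ell\le C\log^2n,\qquad K^{1/4}=(p/n)^{J_*/2},\qquad\mathcal R\ge\frac{\rho^{J_*}}n\ge n^{-C}.$$
Let $C_1$ be a large constant.

For the upper bound, take $n_1=\lfloor n/2\rfloor$. Use Lemma 3(a) for $\hat\beta$ and $\hat\gamma$. If $n_0>0$, use Lemma 3(b) for $\tilde\theta$, with $m=n_0\wedge n_1\ge n_0/3$. Then
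$$\min(\sigma_\pi,r_\theta)\le C\min\{\varsigma,n_0^{-1/2}\},\qquad e(nr_\beta^2)\le Ce(s_\beta)\log p,$$
and likewise for $\gamma$.

Apply Theorem 1 with $J=\max\{0,\lfloor J_*-C_1\log\log n\rfloor\}$. Then $\rho^J\le(\log n)^C\rho^{J_*}$. If $J=0$, the middle term of Theorem 1 is $n^{-1/2}K^{-1/4}$. Otherwise it is at most
$$\{C(J+1)\}^{J/2}(p/n)^{-(C_1/2)\log\log n}\le\exp\{(C-\nu C_1/2)\log n\,\log\log n\},$$
where this $C$ does not depend on $C_1$. For large $C_1$, this is at most $\mathcal R$.

For the lower bound, Lemma 4 gives the first term of (1), and the second claim of Theorem 3 gives the second. For the third, apply Theorem 3 with $J=\lceil J_*+C_1\log\log n\rceil$. The same calculation shows that the first entry of the minimum is at least one. Moreover, $\rho^J/J\ge(\log n)^{-C}\rho^{J_*}$. Since $s_\beta,s_\gamma\ge\ell$, we have $e(\underline s)\ge e(s)/\ell^3$ for both sparsities. ∎

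**Proof of Corollary 1.** Use Theorem 1 with $J=0$ and the pilots above. Both $e(nr_\beta^2)$ and $e(nr_\gamma^2)$ are at most $C\{n^{-1/2}+e(0)\}$, which gives the upper bound. Lemma 4 gives $\mathcal L\ge cn^{-1/2}$. Theorem 3 with $J=1$ gives
$$\mathcal L\ge c\min\{K^{-1/4}\sqrt p/n,\ e(0)\}=c\,e(0).\qquad∎$$

**Proof of Corollary 2.** By Theorem 4, $\mathcal L=n^{-1/2+o(1)}$ if and only if
$$\rho^{2J_*}e(s_\beta)e(s_\gamma)\le n^{-1+o(1)}.\tag{15}$$
Pass to a subsequence along which $\log K/\log n\to k\in[0,\infty]$.

Suppose $k<\infty$. Then $J_*$ is bounded. With $u=(\mathsf p-k)/2$, condition (15) is equivalent to $\max(\mathsf b,u)+\max(\mathsf g,u)\le1$. Since $\mathsf b<1/2$, this holds exactly when $\mathsf b+\mathsf g\le1$ and $u\le\min(1/2,1-\mathsf g)$. The last inequality says that $k\ge\mathsf p-1+(2\mathsf g-1)_+$.

Suppose $k=\infty$. Then the logarithm of the left side of (15) is
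$$(\mathsf b+\mathsf g-2)\log n-\frac{\log K\,\log(1/\rho)}{(\mathsf p-1)\log n}+o(\log n).$$
So (15) always holds if $\mathsf b+\mathsf g\le1$. If $\mathsf b+\mathsf g>1$, it holds exactly under the stated condition. ∎
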